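\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{Second-order progression: sharp extrapolation limits for regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression extrapolation asks for predictions at test points more extreme than the training data. The progression principle of Buritic\'a and Engelke provides them by combining generalized Pareto margins with an almost linear conditional median on the Laplace scale. Its guarantee concerns a population approximation. For margins such as the normal or log-normal, it covers return periods that exceed the one of the threshold by only a power of $\log n$. We prove an explicit error bound under first-order conditions alone, which enlarges this factor to the exponential of a power of $\log n$. For a class containing the usual unbounded margins, we then give a necessary and sufficient condition for consistent estimation up to any return period that is polynomial in $n$. A single estimator, which knows neither the margins nor the dependence, succeeds whenever the condition holds. Otherwise no estimator succeeds, even if the copula and the first- and second-order tail parameters are known.
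\end{abstract}

\section{Introduction}

Let $Y$ be a response and $X$ a real predictor. We study the conditional median
\[
m(x)=\operatorname{median}(Y\mid X=x)
\]
at points $x$ beyond the largest of $n$ training predictors. Such points arise, for instance, when a model fitted to the present climate is applied to a warmer one. Local smoothing gives no information there, so some structure must be assumed. The question is then how far that structure carries.

\citet{BE} proposed an assumption drawn from extreme value theory. Write $X^*$ and $Y^*$ for the variables transformed to standard Laplace margins. They assume that
\begin{equation}\label{eq:intro}
\operatorname{median}(Y^*\mid X^*=t)=at+bt^\beta+r(t),\qquad t\to\infty,
\end{equation}
with a small remainder $r$. Their progression approximation $\tilde m$ drops $r$ and replaces both margins by generalized Pareto distributions (GPD) above a Laplace level $s$. Their main theorem states that $\tilde m/m\to1$ uniformly over the test points with Laplace level between $s$ and $s+L$. We call $L$ the depth of the extrapolation; $e^L$ is the factor gained in return period.

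Under first-order conditions their theorem allows bounded depths. Under second-order conditions it allows more, but only $L=O(\log s)$ if one margin is normal or log-normal. For a normal predictor with threshold $u$, this is an interval of length $O(u^{-1}\log u)$, which shrinks to a point. Moreover, $\tilde m$ is built from the true values of all parameters. We improve the theorem in three ways, writing $\ell=\log n$ throughout.

First, Theorem~\ref{thm:bound} bounds the error of the same approximation explicitly, with no second-order condition. It contains the earlier theorem, apart from one corner where that statement needs a correction (Remark~\ref{rem:corner}). For a normal predictor it replaces $O(\log s)$ by depths between $o(s^{1/2})$ and $o(s)$ for the usual response distributions. These depths are exact for $\tilde m$ when $a<1$ (Proposition~\ref{prop:sharp}).

Second, we construct an estimator, second-order progression, that learns the margins and the relation~\eqref{eq:intro} from the data. It also extrapolates the drift of the GPD shape parameters, and for this reason it reaches further than $\tilde m$. For bivariate normal data with positive correlation, it is consistent up to any fixed multiple of the largest observed predictor.

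Third, Theorem~\ref{thm:limit} shows that no method reaches further. For depths $L_n=O(\ell)$ beyond the sample, consistent estimation is possible if and only if an explicit sequence $D_n$ is bounded. For example, with a normal predictor, a log-normal response and a Gaussian copula, the condition is $L_n=O(\ell^{3/4})$. For normal and other Weibull-type predictors the characterization covers all depths. These statistical results use two assumptions that Theorem~\ref{thm:bound} does not need: the second-order functions vary regularly on the Laplace scale, and the conditional median is identified in a weak quantitative sense.

Section~\ref{sec:prelim} treats the margins and Section~\ref{sec:main} states the main results. Section~\ref{sec:models} applies them to specific models, and Section~\ref{sec:stat} defines the estimator. The proofs are collected in the appendix.

\subsection{Related work}

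Guarantees outside the support of the predictors have been derived from pre-additive noise \citep{SM} and from bounds on derivatives \citep{PB}. \citet{CHS} and \citet{LDS} study regression on extreme, regularly varying predictors through a limiting conditional risk. \citet{EGS} review the area. The closest result to ours is Theorem~1 of \citet{BE}, whose assumption~\eqref{eq:intro} adapts the model of \citet{HT}. We know of no earlier statistical guarantee or impossibility result for progression.

More is known about a single margin. \citet{ADG} give conditions for the relative extrapolation error of the exponential tail and Weissman quantile approximations to vanish. Theorem~\ref{thm:bound} and Proposition~\ref{prop:sharp} are counterparts for regression, where the error in one margin is weighted by the tail of the other. \citet{dV} reaches exceedance probabilities $n^{-K}$ by imposing regular variation in the logarithm of the return period; see also \citet{dVC} and \citet{ADGG}. We take from him both this choice of scale and the use of several thresholds at fixed fractions of $\log n$. When the response tail is of Weibull type, his results already provide marginal estimates of the accuracy that we need. They do not address the regression function or the limits that appear for heavier responses.

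A shape parameter that depends on the level is the classical penultimate approximation \citep{GdH}, and we estimate it as in \citet{Pi}. Our lower bound turns two-point comparisons into one fixed unfavorable distribution by a standard randomization; see \citet[Chapter~7]{DGL}.

\section{Preliminaries: marginal tails on the Laplace scale}\label{sec:prelim}

\subsection{First- and second-order conditions}

Let $F_L$ and $Q_L$ be the standard Laplace distribution and quantile functions. Let $Z$ have a continuous distribution function $F$, quantile function $Q$ and infinite upper endpoint. Put
\[
z^*=Q_L\circ F(z),\qquad q=Q\circ F_L,\qquad e_c(h)=\int_0^he^{cv}\,dv .
\]
The function $q$ is strictly increasing, $q(z^*)\le z\le q(z^*+)$, and $\P\{Z>q(t)\}=e^{-t}/2$ for $t\ge0$. The first-order domain of attraction condition with shape $\gamma\ge0$ and scale $\sigma>0$ reads
\begin{equation}\label{eq:first}
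d(t):=\sup_{0\le h\le2}\left|\frac{q(t+h)-q(t)}{\sigma(t)}-e_\gamma(h)\right|\to0,\qquad t\to\infty.
\end{equation}
It implies that $\kappa(t):=\sigma(t)/q(t)\to\gamma$ \citep[Theorem~1.1.6 and Lemma~1.2.9]{dHF}. The GPD approximation above the level $s$ is
\[
\tilde q(t)=q(s)+\sigma(s)e_\gamma(t-s)\quad(t>s),\qquad \tilde q(t)=q(t)\quad(t\le s).
\]

The second-order condition with parameter $\rho\le0$ asks for a function $A(t)\to0$, eventually of constant sign, such that
\begin{equation}\label{eq:second}
\frac1{A(t)}\left\{\frac{q(t+h)-q(t)}{\sigma(t)}-e_\gamma(h)\right\}\to\int_0^he^{\gamma v}e_\rho(v)\,dv,\qquad h\in\mathbb R.
\end{equation}
The convergence is then locally uniform, so that $d=O(|A|)$. Moreover, for every $\eta>0$ and all large $t$,
\begin{equation}\label{eq:potter}
\tfrac12e^{(\rho-\eta)h}\le A(t+h)/A(t)\le2e^{(\rho+\eta)h},\qquad h\ge0;
\end{equation}
see \citet[Theorems~2.3.3 and~2.3.6, Proposition~B.1.9]{dHF}.

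The factor $e^{\eta h}$ in bounds of this kind is what restricts the depth in \citet{BE}. We avoid it by adding up errors over unit steps. For later use we allow the shape to be a function $G$ of the level. Define
\[
\mathcal E_G(t,h)=\int_t^{t+h}\exp\Big(\int_t^vG\Big)\,dv,\qquad W_s(h)=1+\frac{q(s+h)-q(s)}{\sigma(s)},
\]
and let $d_G(t)$ be the supremum in~\eqref{eq:first} with $\mathcal E_G(t,h)$ in place of $e_\gamma(h)$.

\begin{lemma}\label{lem:chain}
Let $h\ge0$ and let $G$ be measurable with $|G|\le M$ on $[s,s+h+2]$. If $d_G(s+j)\le e^{-2M}/4$ for $j=0,\dots,\lfloor h\rfloor$, then
\[
\left|\log\frac{W_s(h)}{1+\mathcal E_G(s,h)}\right|\le C_M\sum_{j=0}^{\lfloor h\rfloor}d_G(s+j),
\]
where $C_M$ depends only on $M$. The same bound holds with the right limit $W_s(h+)$.
\end{lemma}

\subsection{Regular distributions}

The sharp results concern the following class. Regular variation always refers to the Laplace level $t$.

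\begin{definition}\label{def:reg}
Let $\gamma\ge0$. Let $A$ be either zero, or eventually of constant sign with $|A|$ regularly varying of index $-\delta\in[-2,0)$. Put
\[
B(t)=|A(t)|+t^{-2},\qquad \omega(t)=\gamma+|A(t)|+t^{-1}.
\]
The distribution is \emph{regular} with parameters $(\gamma,A)$ if, for some positive function $\sigma$,
\begin{equation}\label{eq:reg}
\frac{q(t+h)-q(t)}{\sigma(t)}=e_{\gamma+A(t)}(h)+o\{B(t)\}
\end{equation}
locally uniformly in $h\in\mathbb R$, and if, in the case $\gamma=0$, $tA(t)\to\alpha\in(-1,\infty]$. It is of \emph{Weibull type} if $\gamma=0$ and $\alpha\notin\{0,\infty\}$.
\end{definition}

Condition~\eqref{eq:second} with $\rho=0$ implies~\eqref{eq:reg} with the same $A$. For $\rho<0$ it implies~\eqref{eq:reg} with $A=0$. If $q$ is twice continuously differentiable and $q''/q'=\gamma+A$ with $A$ as in the definition, integration gives~\eqref{eq:reg} with $\sigma=q'$. Every regular distribution has $\kappa\asymp\omega$, meaning that the ratio stays between two positive constants for large $t$ (Lemma~\ref{lem:sens}).

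\begin{example}\label{ex:margins}
The exponential, logistic, Pareto, Burr and Student distributions are regular with $A=0$. The normal distribution has $\gamma=0$ and $A\sim-1/(2t)$. The Weibull distribution with shape $p\ne1$ has $\gamma=0$ and $A\sim(1/p-1)/t$. These two are of Weibull type. The gamma distribution with shape $p\ne1$ has $\gamma=0$ and $A\sim(1-p)/t^2$. The standard log-normal distribution has $\gamma=0$ and $A\sim(2t)^{-1/2}$. The log-gamma distribution with shape $p\ne1$ has $\gamma>0$ and $A\sim\gamma(p-1)/t$.
\end{example}

\section{Limits of regression extrapolation}\label{sec:main}

\subsection{Modeling assumption}

Both margins of $(X,Y)$ are continuous with infinite upper endpoint, and subscripts indicate the margin. Fix a version of the conditional law of $Y^*$ given $X^*=t$, with median $m^*(t)$. Then $m(x)=q_Y\{m^*(x^*)\}$.

\begin{assumption}\label{as:1}
We have $m^*=g+r$, where $g(t)=at+bt^\beta$ and $r(t)=o\{g(t)\}$. Here $a\in[0,1]$, $b\in\mathbb R$ and $\beta\in[0,1)$, with $\beta=0$ if $a=1$, and $b,\beta>0$ if $a=0$.
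\end{assumption}

This is the assumption of \citet{BE} with a weaker condition on $r$. Negative association and the lower tail of the predictor are handled by changing the sign of $Y$ or $X$. The functions $g$ and $g'$ are eventually positive and regularly varying, $g'$ is eventually bounded, and $g(t)\le t+O(1)$.

\subsection{Error of the progression approximation}

For $x>q_X(s)$, let $\tilde x^*$ solve $\tilde q_X(\tilde x^*)=x$. The progression approximation at the probability level $F_L(s)$ is $\tilde m(x)=\tilde q_Y\{g(\tilde x^*)\}$. We ask for which depths $L=L(s)\in[1,\infty]$ it satisfies
\begin{equation}\label{eq:conv}
\lim_{s\to\infty}\ \sup_{x>q_X(s),\ x^*\le s+L}\left|\frac{\tilde m(x)}{m(x)}-1\right|=0 .
\end{equation}
Theorem~1 of \citet{BE} assumes that
\begin{equation}\label{eq:BEr}
r(t)=o(1),\qquad\text{or}\qquad r(t)=O(\log t)\ \text{ and }\ t^\eta\kappa_Y(t)\to0\ \text{ for some }\eta>0 .
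\end{equation}
It asserts~\eqref{eq:conv} for bounded $L$ under~\eqref{eq:first}. Under~\eqref{eq:second}, it asserts~\eqref{eq:conv} whenever, for some $\eta>0$,
\begin{equation}\label{eq:BEL}
A_Z(s)\,e^{(\rho_Z+\eta)L}\to0,\qquad Z=X,Y.
\end{equation}

To state our bound, put $\bar d_Z(t)=\sup_{v\ge t}d_Z(v)$, $\bar\kappa(t)=\sup_{v\ge t}\kappa_Y(v)$ and
\[
I_Z(s,t)=\sum_{j\in\mathbb N_0:\ s+j\le t}d_Z(s+j),\qquad
\Delta(s,t)=\begin{cases}I_X(s,t),&\gamma_X>0,\\(1+t-s)I_X(s,t),&\gamma_X=0.\end{cases}
\]

\begin{theorem}\label{thm:bound}
Let both margins satisfy~\eqref{eq:first} and let Assumption~\ref{as:1} hold. There are constants $c,C,s_0>0$ with the following property. If $s\ge s_0$, $x>q_X(s)$, $t=x^*$ and $I_X(s,t)\le c$, then $|\tilde x^*-t|\le C\Delta(s,t)$ and, with $y=g(t)/2$,
\begin{equation}\label{eq:bound}
\min\left\{1,\left|\frac{\tilde m(x)}{m(x)}-1\right|\right\}\le C\Big[\bar\kappa(y)\big\{|r(t)|+g'(t)\Delta(s,t)+\bar d_Y(y)\big\}+I_Y\{s,g(\tilde x^*)\}\Big].
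\end{equation}
\end{theorem}

The factor $\bar\kappa$ tends to zero if $\gamma_Y=0$, so a light-tailed response damps the error made in the predictor margin. The last term vanishes as long as the predicted response stays below its threshold.

\begin{corollary}\label{cor:depth}
In Theorem~\ref{thm:bound}, suppose that $\bar\kappa\{g(t)/2\}\,r(t)\to0$, which is weaker than~\eqref{eq:BEr}. Then~\eqref{eq:conv} holds in each of the following cases.
\begin{itemize}
\item[(i)] $L\bar d_X(s)\to0$, $L\bar d_Y(s)\to0$ and, if $\gamma_X=0$, also $\bar\kappa\{g(s)/2\}\,g'(s)L^2\bar d_X(s)\to0$. The condition on $\bar d_Y$ can be dropped if $a<1$ and $L=o(s)$.
\item[(ii)] Both margins satisfy~\eqref{eq:second} and~\eqref{eq:BEL}, and we are not in the case where $\gamma_X=0<\gamma_Y$ and $\rho_X,\rho_Y<0$.
\end{itemize}
\end{corollary}

Part~(i) includes all bounded depths. To see the gain, suppose that~\eqref{eq:second} holds with $\rho_X=\rho_Y=0$ and eventually monotone $|A_X|,|A_Y|$, and let $\bar A=|A_X(s)|+|A_Y(s)|$. Condition~\eqref{eq:BEL} means $L=O\{\log(1/\bar A)\}$. Part~(i) allows at least $L=o(\bar A^{-1/2})$, and it allows $L=o(\bar A^{-1})$ if $\gamma_X>0$.

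\begin{remark}\label{rem:corner}
In the case excluded from~(ii), the choice $L=\infty$ permitted by~\eqref{eq:BEL} can fail. Let $X$ be standard logistic, $Y=e^{2X}$ and $\sigma_Z=q_Z'$. Then $g(t)=t$, $r=0$ and $\rho_X=\rho_Y=-1$. Since $\sigma_X(s)=2e^s/(2e^s-1)>1$, for each fixed $s$ we have $\tilde m(x)\asymp e^{2x/\sigma_X(s)}=o\{m(x)\}$ as $x\to\infty$. Part~(i) still applies and gives depths exponential in $s$.
\end{remark}

For a regular response, define
\[
w(t)=\frac1{\omega_Y\{g(t)\}},\qquad\lambda(t)=\frac{g'(t)}{w(t)}.
\]
A shift of size $w(t)$ in $m^*(t)$ changes $m$ by a constant factor. Thus $\lambda$ is the sensitivity of $\log m$ to an error in $x^*$.

\begin{proposition}\label{prop:sharp}
Let both margins be regular, with scale functions as in~\eqref{eq:reg}, and let $X$ be of Weibull type. Let Assumption~\ref{as:1} hold with $a<1$ and $r=o(w)$. Then~\eqref{eq:conv} holds if and only if $\lambda(s)L^2/s\to0$.
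\end{proposition}

So Corollary~\ref{cor:depth}(i) is exact in this setting. The normal and Weibull examples in the first version of \citet{BE} list extrapolation limits $u^{1+\eta}$ for a threshold $u$. These limits do not satisfy~\eqref{eq:BEL}, and Proposition~\ref{prop:sharp} shows that~\eqref{eq:conv} can fail for them.

\subsection{The optimal extrapolation limit}

We now observe $n$ independent copies of $(X,Y)$. To estimate a median, one needs some probability mass near it. An exponentially small amount is enough.

\begin{assumption}\label{as:2}
For every $\eta>0$, all large $t$ and both signs,
\[
\P\big[\pm\{Y^*-g(t)\}>\eta w(t)\mid X^*=t\big]\le\tfrac12-e^{-t}.
\]
\end{assumption}

This assumption implies $r=o(w)$. Let $\mathcal P$ be the set of laws with regular margins that satisfy Assumptions~\ref{as:1} and~\ref{as:2}. For $P\in\mathcal P$, let $\mathcal N(P)$ consist of the laws in $\mathcal P$ that have the same copula and the same $\gamma_X,A_X,\gamma_Y,A_Y$ as $P$.

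The largest observed predictor has Laplace level $\ell+O_P(1)$. Put $s_n=\ell-5\log\ell$. For finite depths $L_n\ge0$ and an estimator $m_n$, define
\[
\Err_n(m_n)=\sup_{x:\ s_n\le x^*\le\ell+L_n}\left|\frac{m_n(x)}{m(x)}-1\right|
\]
and
\begin{equation}\label{eq:D}
D_n=\lambda(\ell)\,\frac{|A_X(\ell)|\,L_n^2}{1+\omega_X(\ell)L_n}+|A_Y(\ell)|\,\{g(\ell+L_n)-\ell\}_+ .
\end{equation}

\begin{theorem}\label{thm:limit}
Let $\widehat m_n$ be the estimator of Section~\ref{sec:stat}, which depends on the data only. Let $P\in\mathcal P$.
\begin{itemize}
\item[(a)] If $L_n=O(\ell)$ and $D_n$ is bounded, then $\Err_n(\widehat m_n)\to0$ in probability under every law in $\mathcal N(P)$.
\item[(b)] If $L_n=O(\ell)$ and $D_n$ is unbounded, then for every sequence of estimators $m_n$ there is a law $P'\in\mathcal N(P)$, not depending on $n$, such that
\[
\limsup_{n\to\infty}\P_{P'}\{\Err_n(m_n)\ge1/2\}\ge1/2 .
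\]
\item[(c)] The conclusion of (b) also holds if $L_n/\ell$ is unbounded and either $X$ is of Weibull type, or $a>0$ and $Y$ is of Weibull type.
\end{itemize}
\end{theorem}

The first term of $D_n$ is the cost of locating the test point in the unobserved tail of $X$. The second is the cost of leaving the observed range of $Y$. The depths $L_n=O(\ell)$ are those with return periods at most polynomial in $n$. We make no claim on larger depths outside case~(c). Since (a) is uniform in $x$, it also controls the mean relative error under any test distribution supported on the stated range.

\section{Models}\label{sec:models}

For regular margins,~\eqref{eq:BEr} implies $r=o(w)$. In additive noise models this is all that Assumption~\ref{as:2} asks.

\begin{proposition}\label{prop:models}
Let both margins be regular and let Assumption~\ref{as:1} hold with $r=o(w)$. Then Assumption~\ref{as:2} holds in either of the following cases.
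\begin{itemize}
\item[(i)] $Y=f(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has median zero.
\item[(ii)] For large $t$, the law of $Y^*$ given $X^*=t$ has a density that is at least $e^{-t/2}$ on $[m^*(t)-1,m^*(t)+1]$.
\end{itemize}
\end{proposition}

\begin{example}[Gaussian copula]
Let the correlation be $\varrho\in(0,1)$, and let $q_N$ be the function $q$ of the standard normal distribution. Then $q_N(t)^2=2t+O(\log t)$ and
\[
m^*(t)=q_N^{-1}\{\varrho q_N(t)\}=\varrho^2t+O(\log t).
\]
Near $m^*(t)$, the conditional density of $Y^*$ is of order $t^{-1/2}$. Any regular margins with $\gamma_Y=0$ therefore give a law in $\mathcal P$.

Take both margins standard normal and let $u=q_X(s_n)$. Condition~\eqref{eq:BEL} reaches $x=u+O(u^{-1}\log u)$. By Proposition~\ref{prop:sharp}, $\tilde m$ is accurate exactly up to $x=u+o(u)$. By Theorem~\ref{thm:limit}, $\widehat m_n$ is consistent up to $x=Ku$ for every fixed $K$. No estimator achieves this throughout $\mathcal N(P)$ with $K\to\infty$.
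\end{example}

Table~\ref{tab} follows by inserting Example~\ref{ex:margins} into the results above.

\begin{table}[ht]
\centering
\begin{tabular}{lllccc}
\toprule
$X$&$Y$&slope&Condition~\eqref{eq:BEL}&Corollary~\ref{cor:depth}(i)&Theorem~\ref{thm:limit}\\
\midrule
normal&normal&$0<a\le1$&$O(\log\ell)$&$o(\ell)$&$O(\ell)$\\
normal&log-normal&$0<a<1$&$O(\log\ell)$&$o(\ell^{3/4})$&$O(\ell^{3/4})$\\
normal&log-normal&$a=1$&$O(\log\ell)$&$o(\ell^{1/2})$&$O(\ell^{1/2})$\\
normal&Student&$0<a\le1$&$O(\log\ell)$&$o(\ell^{1/2})$&$O(\ell^{1/2})$\\
log-normal&normal&$0<a\le1$&$O(\log\ell)$&$o(\ell^{1/2})$&$O(\ell)$\\
\bottomrule
\end{tabular}
\caption{Depths for laws in $\mathcal P$, with $\ell=\log n$. The fourth and fifth columns are sufficient for the population approximation at a threshold $s\sim\ell$. The last column is necessary and sufficient for estimation.}\label{tab}
\end{table}

\section{Statistical implementation}\label{sec:stat}

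The constants below are chosen to make the proof simple, and we make no claim about small samples. For the finitely many $n$ where the definitions are not meaningful, the estimator is arbitrary. Write $s=s_n$.

The same fitting step serves both margins and the dependence. It uses the three levels $t_i=i\ell/12$, $i=1,2,3$. For $k\in\{0,1\}$, let
\[
\mathcal F_k=\{t\mapsto c_0t^k+c_1t^p:\ c_0,c_1\in\mathbb R,\ p\in[-2,1]\}.
\]
Let $\Fit_k(y_1,y_2,y_3)$ be a function $f\in\mathcal F_k$ for which $\max_i|f(t_i)-y_i|$ is within $1/n$ of its infimum. For definiteness, take the first such $f$ in a fixed list of the functions with rational parameters.

\subsection{Univariate tail estimation}

For $Z=X,Y$, let $Z_{[j]}$ be the $j$th largest observation. For $t\ge1$ put $N(t)=\lceil ne^{-t}/2\rceil$ and $\check q(t)=Z_{[N(t)]}$. We compute three Pickands estimates and fit a curve through them:
\[
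\Gamma_i=\log\frac{\check q(t_i+2)-\check q(t_i+1)}{\check q(t_i+1)-\check q(t_i)},\qquad\widehat G=\Fit_0(\Gamma_1,\Gamma_2,\Gamma_3).
\]
The function $\widehat G$ estimates $\gamma+A$. With $\widehat\sigma=\{\check q(s+1)-\check q(s)\}/e_{\widehat G(s)}(1)$, define
\[
\widehat q(t)=\check q\{\max(t,1)\}\quad(t\le s),\qquad\widehat q(t)=\check q(s)+\widehat\sigma\,\mathcal E_{\widehat G}(s,t-s)\quad(t>s).
\]
A constant $\widehat G$ would give back a GPD tail.

\subsection{Second-order progression}

For $i=1,2,3$, let $M_i=\lceil N(t_i)/\ell\rceil$. Take the $M_i$ observations with predictors $X_{[j]}$, $N(t_i)\le j<N(t_i)+M_i$. The lower sample median of their responses equals $Y_{[R_i]}$ for some rank $R_i$. Put
\[
\mu_i=\log\{n/(2R_i)\},\qquad\widehat g=\Fit_1(\mu_1,\mu_2,\mu_3).
\]
Let $\widehat x^*=\inf\{t\ge s:\widehat q_X(t)\ge x\}$, with $\widehat x^*=s$ if this set is empty. The second-order progression estimator is
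\[
\widehat m_n(x)=\widehat q_Y\{\widehat g(\widehat x^*)\}.
\]
The exponents $\beta,\delta_X,\delta_Y$ need not be estimated consistently. Only the fitted curves matter, and Lemma~\ref{lem:fit} shows that these are stable.

\appendix

\section{Preliminaries on regular variation}

The letters $c,C$ denote positive constants that may change from line to line. We use two facts on a regularly varying function $f$ of index $p$ \citep[Theorems~1.5.2 and~1.8.2]{BGT}. First, $f(vt)/f(t)\to v^p$ locally uniformly in $v>0$. Second, there is a smooth $f_1\sim f$ with $tf_1'(t)/f_1(t)\to p$.

For regular margins, the functions $B$, $\omega$, $w$ and $\lambda$ are regularly varying. For large $t$ they satisfy
\[
B\le\omega\le C,\qquad c\le w\le g,\qquad c/t\le\lambda\le C .
\]

\begin{lemma}\label{lem:sens}
Under~\eqref{eq:first}, for all large $y$ and all $y'\ge y$,
\begin{equation}\label{eq:sens}
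c\inf_{[y,y']}\kappa\cdot\{y'-y-d(y)\}\le\log\frac{q(y')}{q(y)}\le C\sup_{[y,y']}\kappa\cdot\{y'-y+d(y)\}.
\end{equation}
A regular distribution has $\kappa\asymp\omega$. In particular, if $Y$ is regular, then uniformly for $y,y'$ within a fixed factor of $g(t)$,
\begin{equation}\label{eq:sens2}
c\,\frac{|y'-y|}{w(t)}-o(1)\le\left|\log\frac{q_Y(y')}{q_Y(y)}\right|\le C\,\frac{|y'-y|}{w(t)}+o(1),\qquad t\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le h\le2$, the number $q(y+h)/q(y)-1$ lies between $\kappa(y)\{h-d(y)\}$ and $\kappa(y)\{Ch+d(y)\}$. It is nonnegative and bounded, hence comparable to $\log\{q(y+h)/q(y)\}$. This gives~\eqref{eq:sens} for $y'-y\le2$. For longer intervals, add the bounds over pieces of length between $1$ and $2$.

Now let the distribution be regular. If $\gamma>0$, then $\kappa$ and $\omega$ both tend to $\gamma$. Let $\gamma=0$ and put $u_j=q(j+1)-q(j)$. By~\eqref{eq:reg}, $u_j\sim\sigma(j)$ and $u_{j+1}/u_j=1+A(j)+o\{B(j)\}$. If $\alpha<\infty$, let $f(t)=t/(1+\alpha)$. If $\alpha=\infty$, let $f$ be a smooth version of $1/A$ as above; then $f=o(t)$ and $f'\to0$. In both cases $f\asymp1/\omega$ and
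\[
f(j+1)u_{j+1}-f(j)u_j=u_j\big[f(j+1)-f(j)+f(j+1)\{A(j)+o(B(j))\}\big]\sim u_j .
\]
Since $\sum u_j=\infty$, summation gives $f(j)u_j\sim q(j)$, that is, $\kappa(j)\sim1/f(j)$. For real $t$ we have $\sigma(t)\sim q(t+1)-q(t)\sim\sigma(\lfloor t\rfloor)$ and $q(t)\sim q(\lfloor t\rfloor)$. Hence $\kappa\asymp\omega$, and~\eqref{eq:sens2} follows from~\eqref{eq:sens}.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}

Write $J=\lfloor h\rfloor$, $d_j=d_G(s+j)$, $I=\sum_{j\le J}d_j$ and $\sigma_j=\sigma(s+j)\exp(-\int_s^{s+j}G)$. All implied constants depend only on $M$.

If $h<1$, then $W_s(h)$ and $1+\mathcal E_G(s,h)$ are at least $1$ and differ by at most $d_0$, which proves the claim. Let $h\ge1$. Take $j\le J$ and an interval $[v,v']\subset[s+j,s+j+2]$ of length at least $1$. The integral $\int_v^{v'}\exp(\int_{s+j}^zG)\,dz$ is at least $e^{-2M}$. It differs from $\{q(v')-q(v)\}/\sigma(s+j)$ by at most $2d_j\le e^{-2M}/2$. Therefore
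\begin{equation}\label{eq:piece}
q(v')-q(v)=\sigma_j\,e^{O(d_j)}\int_v^{v'}\exp\Big(\int_s^zG\Big)\,dz .
\end{equation}
For $j<J$, apply this to $[s+j+1,s+j+2]$ with the indices $j$ and $j+1$. This gives $\log(\sigma_{j+1}/\sigma_j)=O(d_j+d_{j+1})$, so $\sigma_j=\sigma(s)e^{O(I)}$ for all $j\le J$.

Cut $[s,s+h]$ at $s+1,\dots,s+J-1$ and sum~\eqref{eq:piece} over the pieces. We obtain $q(s+h)-q(s)=\sigma(s)e^{O(I)}\mathcal E_G(s,h)$, which implies the bound. The argument applies to every $h'\in[h,J+1)$, and letting $h'\downarrow h$ gives the statement on right limits.\qed

\section{Proofs of Theorem~\ref{thm:bound} and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Put $h=t-s$ and $\tilde h=\tilde x^*-s$. The number $1+e_{\gamma_X}(\tilde h)=1+\{x-q_X(s)\}/\sigma_X(s)$ lies between $W_s(h)$ and $W_s(h+)$, computed for $X$. Lemma~\ref{lem:chain} with $G\equiv\gamma_X$ gives
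\[
\big|\log\{1+e_{\gamma_X}(\tilde h)\}-\log\{1+e_{\gamma_X}(h)\}\big|\le CI_X(s,t).
\]
If $\gamma_X>0$, the derivative of $\log(1+e_{\gamma_X})$ is at least $\min(1,\gamma_X)$. If $\gamma_X=0$, the display gives $|\tilde h-h|\le(1+h)(e^{CI_X(s,t)}-1)$. In both cases $|\tilde x^*-t|\le C\Delta(s,t)$.

Since $\Delta(s,t)\le tI_X(s,t)$, a small enough constant $c$ in the theorem ensures that $\tilde x^*/t\in[3/4,5/4]$. Put $\tilde y=g(\tilde x^*)$. For large $s$, both $\tilde y$ and $m^*(t)$ are at least $y=g(t)/2$, and $|\tilde y-m^*(t)|\le|r(t)|+Cg'(t)\Delta(s,t)$. By~\eqref{eq:sens},
\begin{equation}\label{eq:p1}
\left|\log\frac{q_Y(\tilde y)}{m(x)}\right|\le C\bar\kappa(y)\{|r(t)|+g'(t)\Delta(s,t)+\bar d_Y(y)\}.
\end{equation}
If $\tilde y\le s$, then $\tilde m(x)=q_Y(\tilde y)$. Otherwise we apply Lemma~\ref{lem:chain} to $Y$. For that margin,
\begin{equation}\label{eq:Wq}
\sigma_Y(s)W_s(v)\le\{1+\kappa_Y(s)\}\,q_Y(s+v),\qquad v\ge0,
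\end{equation}
so $|\tilde m(x)/q_Y(\tilde y)-1|\le C(e^{CI_Y(s,\tilde y)}-1)$. Together with~\eqref{eq:p1}, this proves~\eqref{eq:bound} when the square bracket is at most $1$. In the other case the bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Condition~\eqref{eq:BEr} implies $\bar\kappa\{g(t)/2\}r(t)\to0$, because $\bar\kappa$ is bounded and $g$ grows like a positive power. It remains to control $I_X$ and the terms of~\eqref{eq:bound} that contain $\Delta$ and $I_Y$, uniformly in $t\in[s,s+L]$.

(i) We have $I_X\le2L\bar d_X(s)\to0$ and $g'(t)\le Cg'(s)$. If $\gamma_X=0$, then $\Delta\le4L^2\bar d_X(s)$. So the term with $\Delta$ vanishes for either sign of $\gamma_X$. Also $\Delta=o(L)$, hence $g(\tilde x^*)\le s+CL$ and $I_Y\le CL\bar d_Y(s)\to0$. If $a<1$ and $L=o(s)$, then eventually $g(\tilde x^*)<s$ and $I_Y=0$.

(ii) We use $d_Z=O(|A_Z|)$ and~\eqref{eq:potter}. If $\rho_Z<0$, then $I_Z(s,\infty)=O(e^{-cs})$. If $\rho_Z=0$, then $|A_Z(s)|=e^{o(s)}$, so~\eqref{eq:BEL} forces $L=o(s)$. In that case we also have, for each fixed $K$,
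\[
(1+L)I_Z(s,s+L+K)\le C(1+L)|A_Z(s)|e^{\eta L/2}\to0 .
\]
Thus $I_X\to0$ always, and $\Delta\to0$ unless $\gamma_X=0$ and $\rho_X,\rho_Y<0$. When $\Delta\to0$, we have $g(\tilde x^*)\le s+L+C$, so $I_Y\to0$ and we are done.

In the remaining case $\gamma_Y=0$ by hypothesis, and $I_Y(s,\infty)\to0$. Lemma~\ref{lem:chain} at the thresholds $v$ and $v/2$ gives
\[
v\sigma_Y(v)\sim q_Y(2v)-q_Y(v)\sim2\{q_Y(v)-q_Y(v/2)\}\le2q_Y(v),\qquad v\to\infty.
\]
Hence $\bar\kappa(v)=O(1/v)$. The term with $\Delta$ is then at most $C\{tg'(t)/g(t)\}I_X(s,\infty)$, which tends to zero uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\bar d_X(s)=O(1/s)$ and $\bar\kappa\{g(s)/2\}\asymp1/w(s)$. If $\lambda(s)L^2/s\to0$, then $L=o(s)$ because $\lambda(s)\ge c/s$. So Corollary~\ref{cor:depth}(i) applies.

Otherwise, for every small $\eta>0$ we have $h:=\eta\{s/\lambda(s)\}^{1/2}\le L$ along a sequence $s\to\infty$. Note that $h\to\infty$ and $h\le C\eta s$. Take $x=q_X(s+h)$, so that $\tilde x^*=s-1+W_s(h)$. The function $G(t)=\alpha_X/t$ has $d_G(t)=o(1/t)$, and Lemma~\ref{lem:chain} yields
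\[
\tilde x^*-x^*=\int_0^h\{(1+v/s)^{\alpha_X}-1\}\,dv+o(h^2/s).
\]
Since $\alpha_X\ne0$, it follows that $|\tilde x^*-x^*|\asymp h^2/s=\eta^2/\lambda(s)$. For small $\eta$ we have $g(\tilde x^*)<s$, because $a<1$. Then $\tilde m(x)=q_Y\{g(\tilde x^*)\}$, and~\eqref{eq:sens2} gives $|\log\{\tilde m(x)/m(x)\}|\ge c\eta^2-o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

\subsection{Consistency}

The first lemma rests on the classical fact that three power functions form a Chebyshev system.

\begin{lemma}\label{lem:fit}
For every $K\ge1$ there is $C_K$ such that, for $k\in\{0,1\}$, $f\in\mathcal F_k$ and all $y_1,y_2,y_3$,
\[
\sup_{[\ell/12,K\ell]}|\Fit_k(y_1,y_2,y_3)-f|\le C_K\big\{\max_i|y_i-f(t_i)|+1/n\big\}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(v)$ be the difference of the two functions at $t=e^v\ell/12$. By the definition of the fit, $|\Phi(\log i)|\le2\max_j|y_j-f(t_j)|+1/n$ for $i=1,2,3$. Moreover, $\Phi$ solves
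\[
(\partial-p_1)(\partial-p_2)(\partial-p_3)\Phi=0
\]
for some $p\in[-2,1]^3$.

Suppose that a solution of such an equation has three distinct zeros. By Rolle's theorem, $(\partial-p_1)\Phi$ has two zeros and $(\partial-p_2)(\partial-p_1)\Phi$ has one. The latter is a multiple of $e^{p_3v}$, so it vanishes identically. The same argument then shows that $(\partial-p_1)\Phi=0$ and $\Phi=0$.

Solutions depend continuously on $p$ and on the initial values $(\Phi,\Phi',\Phi'')(0)$. Restrict the initial values to the unit sphere. By compactness, $\max_i|\Phi(\log i)|$ is then bounded away from zero, and $\sup_{[0,\log(12K)]}|\Phi|$ is bounded. The claim follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(a)]
All laws in $\mathcal N(P)$ have the same $D_n$, so it suffices to treat $P$. Write $L=L_n$ and $T=\ell+L$, and fix $K\ge1$ with $T\le K\ell$. Let $\mathcal J=[\ell/12,3K\ell]$. The functions $B,\omega,w,\lambda,g'$ are of constant order on $\mathcal J$. When written without argument, they are evaluated at $\ell$. Inequalities between random quantities are meant with probability tending to one.

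\emph{Step 1: order statistics.} The variables $-\log\{1-F(Z_i)\}$ are standard exponential, and they equal $Z_i^*+\log2$ when they exceed $\log 2$. By R\'enyi's representation, their decreasing order statistics are jointly distributed as $\sum_{i=j}^nE_i/i$, $j=1,\dots,n$, with independent standard exponential $E_i$. We have $\sum_{i=j}^n1/i=\log(n/j)+O(1/j)$ and $N(s+1)\asymp\ell^5$. Kolmogorov's maximal inequality therefore gives
\begin{equation}\label{eq:order}
\max_{N(s+1)\le j\le n/4}\Big|Z^*_{[j]}-\log\frac n{2j}\Big|=O_P(\ell^{-5/2})=o_P(B).
\end{equation}
In particular, $\check q(t)=q\{t+o_P(B)\}$ uniformly in $1\le t\le s+1$.

\emph{Step 2: the margins.} Fix a margin and let $G=\gamma+A$. By Step~1 and~\eqref{eq:reg},
\begin{equation}\label{eq:local}
\{\check q(t+h)-q(t)\}/\sigma(t)=e_{G(t)}(h)+o_P(B)
\end{equation}
for $t=t_i$ with $h=0,1,2$, and for $t=s$ with $h=0,1$. Since $e_c(2)-e_c(1)=e^ce_c(1)$, we get $\Gamma_i=G(t_i)+o_P(B)$.

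On $\mathcal J$, the function $G$ is within $o(B)$ of $\gamma+A(\ell)(t/\ell)^{-\delta}$, which belongs to $\mathcal F_0$; take $\delta=1$ if $A=0$. Lemma~\ref{lem:fit} yields
\begin{equation}\label{eq:G}
\sup_{\mathcal J}|\widehat G-G|=o_P(B).
\end{equation}
Now~\eqref{eq:local} gives $\widehat\sigma/\sigma(s)=1+o_P(B)$ and $\{\check q(s)-q(s)\}/\sigma(s)=o_P(B)$. Also $G(t+v)=G(t)+o(B)$ for $0\le v\le2$. So~\eqref{eq:reg} and~\eqref{eq:G} show that $d_{\widehat G}=o_P(B)$ uniformly on $[s,2K\ell]$. Put
\[
V(h)=1+\mathcal E_{\widehat G}(s,h),\qquad\widehat W(h)=1+\{\widehat q(s+h)-q(s)\}/\sigma(s).
\]
By these estimates and Lemma~\ref{lem:chain}, there are positive random variables $\eta_n=o_P(1)$ such that, for $0\le h\le2K\ell-s$,
\begin{equation}\label{eq:W}
\Big|\log\frac{\widehat W(h)}{V(h)}\Big|\le\eta_nB,\qquad
\Big|\log\frac{z}{V(h)}\Big|\le\eta_nB(1+h)\quad\text{for all }z\in[W_s(h),W_s(h+)].
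\end{equation}

\emph{Step 3: the level of the test point.} In this step the margin is $X$. Let $H=T-s=L+5\log\ell$ and $H'=\min(H,1/\omega)$. We claim that
\begin{equation}\label{eq:V}
\frac{V(h)}{V'(h)}=\exp\Big(-\int_s^{s+h}\widehat G\Big)+\int_0^h\exp\Big(-\int_{s+v}^{s+h}\widehat G\Big)\,dv\le C_0H',\qquad0\le h\le2H.
\end{equation}
If $\gamma=0$ and $\alpha<\infty$, then~\eqref{eq:G} gives $|\widehat G|\le C/\ell$ on $\mathcal J$. The ratio is then at most $CH$, and $H\asymp H'$ because $\omega\asymp1/\ell$. In all other cases $G\asymp\omega$, so $\widehat G\ge c\,\omega$ on $\mathcal J$. The ratio is then at most $1+\min\{2H,1/(c\,\omega)\}$. Since $H'$ is bounded away from zero, this proves~\eqref{eq:V}.

Let $x^*=s+h$ with $0\le h\le H$. Then $z=1+\{x-q(s)\}/\sigma(s)$ lies in $[W_s(h),W_s(h+)]$. Put $\zeta=4C_0\eta_nBHH'$, which is at most $H$ because $BH'\le1$. By~\eqref{eq:V}, a shift of $h$ by $\zeta$ changes $\log V$ by at least $4\eta_nBH$. Hence~\eqref{eq:W} gives $\widehat W(h+\zeta)>z$, and also $\widehat W(h-\zeta)<z$ if $h\ge\zeta$. It follows that $|\widehat x^*-x^*|\le\zeta$, and in particular $\widehat x^*\in\mathcal J$. Finally,
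\[
\lambda BHH'\le C\lambda B\Big\{\frac{L^2}{1+\omega L}+(\log\ell)^2\Big\}\le CD_n+O(1),
\]
because $\lambda$ is bounded, $L=O(\ell)$ and $B$ has a negative index. Thus, uniformly in $s\le x^*\le T$,
\begin{equation}\label{eq:xhat}
\widehat x^*-x^*=o_P(1/\lambda).
\end{equation}

\emph{Step 4: the dependence.} Fix $i$ and $\eta>0$. By~\eqref{eq:order}, the predictors in the $i$th block have Laplace levels $t=t_i+o_P(1)$, uniformly. For these levels $g(t)+\eta w(t)\le g(t_i)+2\eta w(t_i)$, since $g'$ is bounded and $w\ge c$. Given all predictors, the responses are independent. By Assumption~\ref{as:2}, each $Y^*$ in the block exceeds $g(t_i)+2\eta w(t_i)$ with conditional probability at most $1/2-e^{-t_i-1}$. By Hoeffding's inequality, the conditional probability that at least half of them do so is at most
\[
\exp(-2M_ie^{-2t_i-2})\le\exp(-c\,n^{1/4}/\ell)\to0 .
\]
The lower side is symmetric, so $Y^*_{[R_i]}=g(t_i)+o_P(w)$.

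This value lies in $[2,\ell/2]$. Applying~\eqref{eq:order} at the two extreme ranks shows that $N(s+1)\le R_i\le n/4$. A second use of~\eqref{eq:order} gives $\mu_i=g(t_i)+o_P(w)$. Since $g\in\mathcal F_1$, Lemma~\ref{lem:fit} yields $\sup_{\mathcal J}|\widehat g-g|=o_P(w)$.

\emph{Step 5: conclusion.} All statements in this step are uniform in $s\le x^*\le T$. Put $\widehat y=\widehat g(\widehat x^*)$. Step~4,~\eqref{eq:xhat} and $r=o(w)$ give $\widehat y=m^*(x^*)+o_P(w)$. By~\eqref{eq:sens2}, $q_Y(\widehat y)/m(x)\to1$ in probability. It remains to compare $\widehat q_Y(\widehat y)$ with $q_Y(\widehat y)$.

If $\widehat y\le s$, their ratio tends to $1$ by Step~1 and~\eqref{eq:sens}. This covers all $x$ when $a=0$. Let $a>0$ and $\widehat y=s+h>s$. Then
\[
h\le5\log\ell+\{g(T)-\ell\}_++o_P(w).
\]
Here $w\asymp1/\omega_Y$, so $B_Yw=O(1)$ and $B_Y(1+h)\le D_n+o_P(1)$. Now~\eqref{eq:W} for $Y$ gives $\widehat W(h)/W_s(h)=1+o_P(1)$. By~\eqref{eq:Wq}, $\widehat q_Y(\widehat y)/q_Y(\widehat y)=1+o_P(1)$.
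\end{proof}

\subsection{Impossibility}

We deform one margin at levels that the sample does not reach. The next lemma describes deformations that preserve its parameters.

\begin{lemma}\label{lem:time}
Let $q$ be regular with parameters $(\gamma,A)$. Let $\psi$ be an increasing $C^2$ bijection of $\mathbb R$ such that, as $t\to\infty$,
\begin{equation}\label{eq:psi}
\psi(t)\asymp t,\quad\psi'(t)\asymp1,\quad\psi''(t)=o\{B(t)\},\quad[\gamma+A\{\psi(t)\}]\psi'(t)=\gamma+A(t)+o\{B(t)\}.
\end{equation}
Then $q\circ\psi$ is regular with the same parameters.
\end{lemma}

\begin{proof}
The function $q\circ\psi$ is strictly increasing, left-continuous and unbounded, so it defines a continuous distribution with infinite upper endpoint. Locally uniformly in $h$, $\psi(t+h)=\psi(t)+\psi'(t)h+o\{B(t)\}$. Also $B\{\psi(t)\}\asymp B(t)$. Apply~\eqref{eq:reg} at $\psi(t)$, divide by $\psi'(t)$, and use the identity $e_c(vh)/v=e_{cv}(h)$. This gives~\eqref{eq:reg} for $q\circ\psi$ with scale $\sigma\{\psi(t)\}\psi'(t)$.
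\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(b) and (c)]
Write $L=L_n$ and $T=\ell+L$. Along a subsequence, one of four cases holds:
\begin{itemize}
\item[(X1)] $L=O(\ell)$ and the first term of~\eqref{eq:D} tends to infinity;
\item[(Y1)] $L=O(\ell)$ and the second term tends to infinity, which forces $a>0$;
\item[(X2)] $L/\ell\to\infty$ and $X$ is of Weibull type;
\item[(Y2)] $L/\ell\to\infty$, $a>0$ and $Y$ is of Weibull type.
\end{itemize}
Let $Z$ be the variable named in the label. Put $R=L$ if $Z=X$, and $R=g(T)-\ell$ if $Z=Y$. Then $R\to\infty$. Moreover $R=O(\ell)$ in the first two cases, and $R/\ell\to\infty$ in the last two. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[1/4,3/4]$ and equals $1$ on $[3/8,5/8]$.

\emph{Step 1: a deformation $\psi_n$ of $[\ell,\ell+R]$, with center $z_n$.} In cases (X1) and (Y1), put
\[
\Theta=\frac{|A_Z(\ell)|R^2}{1+\omega_Z(\ell)R}.
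\]
In (X1) we have $\lambda(\ell)\Theta\to\infty$. In (Y1) we have $\omega_Y(\ell)R\ge|A_Y(\ell)|R\to\infty$, and hence $\omega_Y(\ell)\Theta\to\infty$. Choose $0<\theta=o(\Theta)$ such that the respective divergence still holds with $\theta$ in place of $\Theta$. Define
\[
\psi_n(t)=t+\theta\chi\{(t-\ell)/R\},\qquad z_n=\ell+R/2.
\]
Uniformly on $[\ell,\ell+R]$, we have $\psi_n(t)-t=o(t)$, $\psi_n'-1=o(|A_Z|/\omega_Z)$ and $\psi_n''=o(|A_Z|)$. Since $|A_Z|$ varies regularly,~\eqref{eq:psi} holds uniformly on this interval.

In cases (X2) and (Y2), let $\Lambda=\log(1+R/\ell)\to\infty$. For a large constant $K$, define
\[
\psi_n(t)=t\exp\big[K\chi\{\log(t/\ell)/\Lambda\}\big],\qquad z_n=\ell e^{\Lambda/2}.
\]
Uniformly on $[\ell,\ell+R]$, we have $\psi_n(t)\asymp t$, $t\psi_n'/\psi_n\to1$ and $\psi_n''=o(1/t)$. Since $\gamma_Z=0$ and $A_Z\sim\alpha_Z/t$ with $\alpha_Z\ne0$,~\eqref{eq:psi} holds again.

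\emph{Step 2: a family of laws.} Choose a further subsequence $(n_j)$ along which the intervals $[\ell,\ell+R]$ are disjoint and $\psi_n'>0$. Each $\psi_n$ is the identity near the ends of its interval, so it maps the interval onto itself. For $\xi\in\{0,1\}^{\mathbb N}$, let $\psi_\xi$ equal $\psi_{n_j}$ on the $j$th interval if $\xi_j=1$, and let it be the identity elsewhere.

Let $P_\xi$ be the law of $(q_X(X^*),q_Y(Y^*))$ after $q_Z$ is replaced by $q_Z\circ\psi_\xi$. The law of $(X^*,Y^*)$ is unchanged. By Lemma~\ref{lem:time} the tail parameters are unchanged too, and with them Assumptions~\ref{as:1} and~\ref{as:2}. Hence $P_\xi\in\mathcal N(P)$.

\emph{Step 3: the medians are separated.} Let $n=n_j$. We give a point $x_n$ whose Laplace level lies in $[\ell,T]$ under every $P_\xi$, and at which the median takes a value $m_{(\xi_j)}$ that depends only on $\xi_j$. We then show that $m_{(1)}>3m_{(0)}>0$ for large $j$.

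If $Z=X$, take $x_n=q_X\{\psi_n(z_n)\}$. Its level is $\psi_n(z_n)$ if $\xi_j=0$ and $z_n$ if $\xi_j=1$. In this case we exchange the labels of the two median values, so that they are $m_{(0)}=q_Y(y)$ and $m_{(1)}=q_Y(y')$ with
\[
y=m^*(z_n),\qquad y'=m^*\{\psi_n(z_n)\}.
\]
In (X1), $y,y'\asymp g(\ell)$ and $(y'-y)/w(\ell)\ge c\lambda(\ell)\theta-o(1)\to\infty$. In (X2), $y'/y$ tends to $e^K$ if $a>0$ and to $e^{\beta K}$ if $a=0$.

If $Z=Y$, then $g(\ell)<z_n<g(T)$ for large $j$. Choose $t_n\in(\ell,T)$ with $g(t_n)=z_n$ and take $x_n=q_X(t_n)$. Then $m_{(0)}=q_Y(y)$ and $m_{(1)}=q_Y(y')$ with
\[
y=m^*(t_n)=z_n+o\{1/\omega_Y(z_n)\},\qquad y'=\psi_n(y).
\]
In (Y1), $y=z_n+o(R)$. So $y'=y+\theta$ and $(y'-y)/w(\ell)\asymp\omega_Y(\ell)\theta\to\infty$. In (Y2), $y\sim z_n$ and so $y'=e^Ky$.

In (X1) and (Y1),~\eqref{eq:sens2} shows that $m_{(1)}/m_{(0)}\to\infty$. For the other two cases, note that $\kappa_Y(v)\ge c/v$. By~\eqref{eq:sens}, each doubling of a large argument increases $\log q_Y$ by at least a fixed positive amount. A large $K$ therefore gives $m_{(1)}>3m_{(0)}$.

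\emph{Step 4: the samples coincide.} Generate the samples under all $P_\xi$ from the same pairs $(X_i^*,Y_i^*)$. The map $\psi_n$ is the identity up to a level $\ell+v_n$ with $v_n\to\infty$. Changing $\xi_j$ thus alters the first $n=n_j$ observations with probability at most $ne^{-\ell-v_n}/2=e^{-v_n}/2$.

Let $\pi_j(\xi)$ be the probability under $P_\xi$ that the relative error of $m_n$ at $x_n$ is at least $1/2$. By Step~3, no number has relative error below $1/2$ for both median values. If $\xi$ and $\xi'$ differ only in coordinate $j$, it follows that $\pi_j(\xi)+\pi_j(\xi')\ge1-e^{-v_n}/2$.

Now let the $\xi_j$ be independent fair bits. Then $\mathbb E\pi_j(\xi)\ge1/2-o(1)$, and Fatou's lemma gives $\mathbb E\limsup_j\pi_j(\xi)\ge1/2$. So some $\xi$ has $\limsup_j\pi_j(\xi)\ge1/2$, and we take $P'=P_\xi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:models}}

It suffices to consider $0<\eta\le1/2$.

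(i) Let $x=q_X(t)$. Since $r=o(w)$, the median $f(x)$ lies between the two values $q_Y\{g(t)\pm\eta w(t)/2\}$ for large $t$. In particular $f(x)\to\infty$. By~\eqref{eq:sens2}, there is $c>0$ such that eventually
\[
q_Y\{g(t)+\eta w(t)\}\ge(1+c)f(x),\qquad q_Y\{g(t)-\eta w(t)\}\le(1-c)f(x).
\]
Both probabilities in Assumption~\ref{as:2} are therefore at most $\P\{|\varepsilon|\ge cf(x)\}$, which tends to zero.

(ii) Since $r=o(w)$ and $w$ is bounded away from zero, there is $c\in(0,1]$ such that $m^*(t)\pm c$ lie within $\eta w(t)$ of $g(t)$ for large $t$. Both probabilities are then at most $1/2-ce^{-t/2}$, which is eventually below $1/2-e^{-t}$.\qed

\end{document}
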